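# Bandit Market Makers Against All Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a market maker that tunes only its overround can earn as much as one that knows the distribution of traders and chooses all $n$ prices freely. For independent, risk-neutral traders with budgets, it can. We give a rule for the overround of the logarithmic market scoring rule (LMSR) whose worst-case profit is within $\tilde O(n^{1/3}T^{2/3})$ of that of the best fixed vector of odds. The belief distribution is arbitrary, and the rule observes only what each trader pays. No liquidity parameter and overround rule improves this rate by more than logarithmic factors, even when the distribution is known. We also show that the largest advantage of changing odds over fixed odds is a factor $\Theta(n^2\log n)$.

## 1 Introduction

We study what a market maker gives up by learning one number in place of $n$ prices. Della Penna and Reid [1] let a cost function set the relative prices of state-contingent claims, and let a bandit algorithm set their sum, the overround. They compare the result with the best overround. That comparison does not say whether the division of labour itself is costly. To find out, we use the traders of their simulations and two rivals who know the distribution of those traders:

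1. The first rival posts the best fixed vector of odds. Finding it is a non-concave and possibly discontinuous problem in $n$ dimensions. We show that tuning the overround matches this rival with regret $\tilde O(n^{1/3}T^{2/3})$ (Theorem 1), and that this rate is optimal for the overround LMSR (Theorem 2).
2. The second rival may change its odds in every period. It can earn $\Theta(n^2\log n)$ times as much as the first, and no more (Theorem 3).

Treating the first problem as a generic Lipschitz bandit over price vectors would give the exponent $(n+1)/(n+2)$, and would need a smoothness assumption. Our exponent does not depend on $n$.

The difficulty is that an overround has no reward of its own. What it earns depends on the market position left by earlier overrounds. We therefore do not estimate rewards. We fix a target rate of profit and raise the overround whenever earnings fall short of it. A potential function shows that, if some fixed odds beat the target, the overround is unlikely ever to pass that of a corresponding balanced book. It then remains to search over targets.

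### 1.1 Examples

Consider the first simulation in [1], with two outcomes, uniform beliefs and unit budgets. Pricing both claims at $\pi\ge 1/2$ earns $2(1-\pi)(1-1/(2\pi))$ per trader. The maximum is $3-2\sqrt2$, or about 68.6 over 400 periods. The best overround in [1] is reported to earn two thirds of a stated maximum of 100. It was thus already close to the best fixed odds.

The second example shows why some assumption on arrivals is needed. Let $T/2$ traders with belief $(3/4,1/4)$ be followed by $T/2$ with belief $(1/4,3/4)$, all with unit budgets. The odds $(3/4,3/4)$ guarantee $T/3$. In each half, no market maker gains in expectation under that half's belief. One whose possible loss is always $o(T)$ therefore ends the first half with profit $o(T)$ in both outcomes, and finishes with worst-case profit at most $o(T)$.

## 2 Related Literature

The LMSR is due to Hanson [2], and its interpretation as mirror descent under stochastic traders is in [3]. The guarantee in [1] is $O(T^{2/3}\log^{1/3}T)$ against the best overround, evaluated along the learner's own market positions. It allows adversarial trades, provided they vary smoothly with the cost function. We assume independent arrivals, drop smoothness, and compare with what a rival would have earned on its own.

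Kleinberg and Leighton [4] obtain the exponent $2/3$ for a single posted price. Cesa-Bianchi et al. [5] study a bid and an ask for one asset with an external market value. The closest regret bound to ours is by Maran, Restelli and Stradi [6]. They obtain $\tilde O(T^{2/3})$ against the best inventory-balancing bid and ask, for one asset traded in unit amounts. Zhu et al. [7] learn locally optimal odds for a binary event against Kelly bettors, and leave more outcomes to future work. Tal and Sabag [8] allow any number of outcomes, but the amount staked in their model does not respond to the odds. We know of no earlier guarantee with a dimension-free exponent for worst-case profit against all fixed odds.

Balanced books are the parimutuel equilibria of Eisenberg and Gale [9], with traders allowed to keep their money. They are also equilibria of quasi-linear Fisher markets. Their revenue optimality is shown by Finster, Goldberg and Lock [10], following Conitzer et al. [11], and Lemmas 1 and 2 restate known facts in the form we need. Price adjustment in these markets has been analysed for a given supply [12]. Here the market maker must also find the most profitable supply.

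Raising a price until a target is met is the idea behind the profit extractors of [13]. Our exponential drift argument is in the style of Hajek [14]. The lower bound in Theorem 3 uses sums of equal-revenue variables, as in Hart and Nisan [15].

## 3 Framework

There are $n\ge2$ outcomes and $T\ge3$ periods, with one trader in each period. A trader has a belief $\theta$ in the simplex $\Delta^n$ and a budget $B\in(0,1]$. These pairs are drawn independently from an unknown distribution $\mu$. The trader buys a bundle $s\in\mathbb R^n_+$ maximising $\langle\theta,s\rangle-m$, where $m\le B$ is its price.

The *worst-case profit* $\Pi_t$ is the total payment received in the first $t$ periods minus the largest obligation. For $x\in\mathbb R^n_+$ we write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_i x_i$. All implied constants are absolute.

### 3.1 Cost functions

The LMSR with liquidity $b$ is $C(q)=b\log\sum_i e^{q_i/b}$, with fair prices $p=\nabla C(q)$. The market starts at $q=0$. In each period the market maker chooses an overround $a\ge1$ and charges $m=a(C(q+s)-C(q))$. We write
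$$w=1/a,\qquad u=1-w,$$
and call $um$ the *margin* of the period. A trade raises $C$ by $wm$, and $\max_iq_i\le C(q)$. Hence
$$\Pi_t\ \ge\ \sum_{\tau\le t}u_\tau m_\tau-b\log n. \tag{1}$$

### 3.2 Books

At fixed odds $\pi\in(0,\infty)^n$, a stake $x_i$ buys $x_i/\pi_i$ claims on outcome $i$. A *demand* of a trader is a vector $x\ge0$ with $|x|\le B$ that maximises $\sum_ix_i(\theta_i/\pi_i-1)$. Equivalently, it maximises $\sum_ix_i\log(\theta_i/\pi_i)$. The latter maximum is $B\log\rho(\pi)$, where
$$\rho(\pi)=\max\{1,\max_i\theta_i/\pi_i\}.$$

A *book* is a vector $\pi$ together with a measurable choice of demand $x$ for each trader. With $X=\mathbb E x$, its *value* is $|X|-\max_iX_i/\pi_i$. Our benchmark $\mathrm{OPT}\in[0,1]$ is the supremum of the values of all books. By Jensen's inequality, no fixed odds have expected worst-case profit above $T\cdot\mathrm{OPT}$.

**Lemma 1.** *Let $x,x'$ be demands of one trader at $\pi,\pi'$.*

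- **D1 Monotonicity:** $\sum_i(x_i'-x_i)\log(\pi_i'/\pi_i)\le0$.
- **D2 Substitution:** *if $\kappa\ge1$ and $S=\{i:\pi_i'>\kappa\pi_i\}$, then $x'(S)\le x(S)$.*

*Proof.* For D1, add the two optimality inequalities in their logarithmic form. For D2, suppose $x_j'>0$ for some $j\in S$. Then $\theta_j/\pi_j>\kappa\rho(\pi')$. The right side is at least 1, and at least $\theta_i/\pi_i$ for every $i\notin S$. So $x(S)=B$. ∎

The next lemma includes a small fictitious stake $\beta$ on each outcome, which keeps prices away from zero. When $\beta=0$, we first delete the outcomes with $\theta_i=0$ almost surely, since they attract no stakes.

**Lemma 2.** *For $y>0$ and $\beta\ge0$ there is a book $(\pi^*,x^*)$ with $X_i^*+\beta=y\pi_i^*$ for all $i$. Every book with $X\le y\pi$ satisfies $|X|\le y|\pi^*|$.*

*Proof.* The function
$$z\mapsto\sum_i(ye^{z_i}-\beta z_i)+\mathbb E[B\log\rho(e^z)]$$
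is finite, convex and coercive. Let $\log\pi^*$ minimise it. The subgradients of $z\mapsto B\log\rho(e^z)$ are the negatives of the demands. For an integrable finite convex integrand, each subgradient of the expectation is the expectation of a measurable selection of subgradients [16]. The first-order condition therefore gives $x^*$.

For the second claim, let $S=\{i:\pi_i>\pi_i^*\}$. By D2, $X(S)\le X^*(S)\le y\pi^*(S)$. Outside $S$ we have $X_i\le y\pi_i\le y\pi_i^*$. ∎

For $\beta=0$ we call this book *balanced* and write $\pi(y)$ for its odds. It follows that
$$\mathrm{OPT}=\sup_{y>0}\ y\,(|\pi(y)|-1). \tag{2}$$

### 3.3 A single trade

A trade with the cost function can be read as a demand at nearby odds.

**Lemma 3.** *Suppose a trader pays $m$ and moves the fair prices from $p$ to $p'$. Let $\alpha=1-e^{-wm/b}$. There are $\nu\in\Delta^n$ and odds $\hat\pi$ such that $m\nu$ is a demand at $\hat\pi$ and*
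$$p'=(1-\alpha)p+\alpha\nu,\qquad ap'\le\hat\pi\le ap+\mathbf 1/b. \tag{3}$$

*Proof.* We have $p_i'=(1-\alpha)p_ie^{s_i/b}$. So the first identity holds with $\nu$ supported on $\{i:s_i>0\}$, or with any $\nu$ if $m=0$. The trader's Kuhn–Tucker conditions give a number $\rho\ge1$ with $\theta_i\le\rho ap_i'$ for all $i$. Equality holds when $s_i>0$, and $m=B$ when $\rho>1$. Thus $m\nu$ is a demand at $\hat\pi=ap'$. Finally, $a\alpha\le1/b$. ∎

The market maker also has a *posted-odds version*. It posts $\hat\pi=ap+\mathbf 1/b$, receives stakes $x=m\nu$, and updates $p$ by (3). The LMSR trade with the same effect on $p$ and the same cost is
$$s_i=b\log\Big(1+\frac{\alpha\nu_i}{(1-\alpha)p_i}\Big)\ \ge\ b\log\Big(1+\frac{x_i}{bap_i}\Big)\ \ge\ \frac{x_i}{ap_i+1/b}. \tag{4}$$
The posted-odds version thus owes no more than the LMSR would, so it satisfies (1) as well as Lemma 3. Section 4 uses only these two facts about trading.

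## 4 Bandit Market Making

We first describe a routine that pursues a given profit target. We then show that it rarely abandons an attainable target, and finally we search over targets.

For a sufficiently large absolute constant $K$, set
$$L=\log T,\qquad N=n+L^2,\qquad \epsilon=\Big(\frac{KNL^2}{T}\Big)^{1/3},\qquad b=\frac{KN}{\epsilon^2}=\frac{\epsilon T}{L^2}.$$
We assume $\epsilon\le1/4$, since otherwise regret $O(\epsilon T)$ is trivial. Then $n\le b\le T$ and $\epsilon\ge1/T$.

### 4.1 Tracking a Target

For $\gamma\in[0,1]$, the routine $\mathrm{Track}(\gamma)$ starts from the current market position and has two phases.

1. **Opening.** Use $u=0$ for $\lceil12bL/\gamma\rceil$ periods, or indefinitely if $\gamma=0$.
2. **Adjustment.** Starting from $u=0$, update after each period by
$$u\leftarrow u+\frac{w}{3b}(\gamma-um).$$
*Give up* as soon as $w<\epsilon$.

The update keeps $u\ge0$, so every overround used lies in $[1,1/\epsilon]$.

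**Lemma 4.** *In its first $k$ periods, $\mathrm{Track}(\gamma)$ earns margin at least $\gamma k-F$, where $F=\lceil19bL\rceil$.*

*Proof.* The opening falls short of the target by at most $12bL+1$. In an adjustment period that changes $w$ to $w'$,
$$\gamma-um=3b(1-w'/w)\le3b\log(w/w').$$
The last value of $w$ is at least $\epsilon/2$, so these terms sum to at most $3b\log(2/\epsilon)\le6bL$. ∎

### 4.2 Attainable Targets

The routine keeps pace with its target for as long as it runs. The main step is to show that it keeps running.

**Lemma 5.** *If $0<\gamma\le\mathrm{OPT}-4\epsilon$, then from any market position $\mathrm{Track}(\gamma)$ gives up within $T$ periods with probability at most $T^{-2}$.*

*Proof.* **A reference book.** Take a book of value at least $\mathrm{OPT}-\epsilon$. Apply Lemma 2 with $y=\max_iX_i/\pi_i+2\epsilon$ and $\beta=T^{-2}$. Put $a^*=|\pi^*|$, $w^*=1/a^*$, $u^*=1-w^*$ and $R=ya^*$. Then $R\le1+n\beta\le2$, and
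$$Ru^*=R-y\ \ge\ \mathrm{OPT}-3\epsilon\ \ge\ \gamma+\epsilon. \tag{5}$$
In particular $u^*>0$, $w^*=y/R\ge\epsilon$, and $T^{-2}/2\le\pi_i^*\le T$. It suffices to show that $u$ stays below $u^*$.

**A potential.** For $0<u\le u^*$ define
$$\omega(u)=u^2\int_u^{u^*}\frac{dv}{v^3(1-v)}.$$
Extend it continuously by $\omega(0)=1/2$ and by $\omega=0$ above $u^*$. Let
$$\eta(u)=\log w^*+3\int_u^{u^*}\omega(v)\,dv,\qquad H(p)=\sum_ip_i\log\frac{p_i}{\pi_i^*},\qquad V=H(p)-\eta(u).$$
We have $\log w^*\le H\le3L$. Hence $V<0$ implies $u<u^*$.

We need some facts about these functions for $u<u^*$. Write $\delta=u^*-u$ and $\ell=\log(w/w^*)$, so that $\delta\le\ell\le L$. Differentiation gives $u\,\omega'(u)=2\omega-1/w$. Therefore
$$\eta=\log w-u\omega, \tag{6}$$
since both sides have the same derivative and agree at $u^*$.

The function $v^{-3}$ decreases and $(1-v)^{-1}$ increases. Chebyshev's integral inequality gives
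$$\omega\ \le\ \frac{u^*+u}{2u^{*2}}\,\ell\ \le\ \frac{\ell}{u^*}\Big(1-\frac\delta2\Big). \tag{7}$$
Applying (7) on $[u,u^*]$, we get
$$-V\ \le\ \eta-\log w^*\ \le\ 3\delta\ell/u^*\ \le\ 3(\ell/u^*)^2. \tag{8}$$

The integrand defining $\omega$ equals $v^{-3}+v^{-2}+v^{-1}+(1-v)^{-1}$, so $\omega\le\frac12+u(2+L)$. Thus $\omega'\le(2\omega-1)/u\le6L$. Since $\omega$ is continuous and vanishes above $u^*$,
$$\eta(u+h)\ge\eta(u)-3\omega(u)h-9Lh^2\qquad\text{whenever }0\le u+h<1. \tag{9}$$

**One period.** Condition on the past and suppose $u<u^*$. Let $x^*$ be the arriving trader's demand in the reference book, and set
$$r_i=\frac{ap_i+1/b}{\pi_i^*}\in[T^{-2},4T^3],\qquad Z=\sum_ix_i^*\log r_i.$$
The vector $r$ is determined before the trader arrives. By Lemma 3 and D1,
$$m\sum_i\nu_i\log\frac{ap_i'}{\pi_i^*}\ \le\ m\sum_i\nu_i\log\frac{\hat\pi_i}{\pi_i^*}\ \le\ \sum_ix_i^*\log\frac{\hat\pi_i}{\pi_i^*}\ \le\ Z.$$
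By (3) and the inequality $\sum_i p_i\log p_i'\le\sum_i p_i\log p_i$,
$$H(p')\le(1-\alpha)H(p)+\alpha\sum_i\nu_i\log(p_i'/\pi_i^*).$$
Write $\alpha=\kappa wm/b$ with $1-1/b\le\kappa\le1$. The last two displays give
$$H(p')-H(p)\le\frac{\kappa w}{b}\big[Z-m(H(p)-\log w)\big].$$
The bracket has absolute value $O(L)$, so replacing $\kappa$ by 1 costs $O(wL/b^2)$.

The change in $u$ is $\frac w{3b}(\bar\gamma-um)$, where $\bar\gamma=0$ in the opening and $\bar\gamma=\gamma$ afterwards. By (9) and (6), the next value $V'$ of the potential satisfies
$$V'-V\le\frac wb\big[Z-mV+\bar\gamma\omega+O(L/b)\big]. \tag{10}$$
This is the reason for the choice of $\eta$. The payment $m$, which we cannot control, now appears only multiplied by $V$. Note also that (10) gives $V'-V\le O(L/b)$.

Let $\Lambda=b/(2L)$ and $\lambda=\Lambda w/b=w/(2L)\le1$. Since $|x^*|\le1$, the weighted AM–GM inequality gives $e^{\lambda Z}\le1+\sum_ix_i^*(r_i^\lambda-1)$. We use $\mathbb Ex_i^*=y\pi_i^*-\beta$, Jensen's inequality with weights $\pi_i^*/a^*$, and $1-r_i^\lambda\le2\lambda L$. This yields
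$$\log\mathbb Ee^{\lambda Z}\ \le\ R\Big[\Big(\frac{a+n/b}{a^*}\Big)^{\lambda}-1\Big]+2n\beta\lambda L\ \le\ \lambda\Big[-R\ell\Big(1-\frac{\lambda\ell}2\Big)+O(N/b)\Big].$$
Moreover $w\ell=(w^*+\delta)\ell\le\delta(1+\ell)\le2L\delta$, so $\lambda\ell\le\delta$.

Put $\xi=\epsilon^2/256$. As $N/b=\epsilon^2/K$, the error terms here and in (10) total at most $\xi$ when $K$ is large. Using (7) and (5), we conclude that
$$\log\mathbb Ee^{\Lambda(V'-V)}\le\lambda\Big[\max\{0,-V\}+\xi-(Ru^*-\bar\gamma)\frac{\ell}{2u^*}\Big]. \tag{11}$$

**The potential becomes negative.** In the opening, $\lambda=1/(2L)$ and $\ell\ge u^*$. While $V>-4\xi$, the bracket in (11) is at most $5\xi-(\gamma+\epsilon)/2\le-\gamma/2$. Initially $V=H\le3L$. By Markov's inequality, the probability that $V$ has not reached $(-\infty,-4\xi]$ by the end of the opening is at most
$$\exp\Big(\Lambda(3L+4\xi)-\frac{12bL}{\gamma}\cdot\frac{\gamma}{4L}\Big)\le e^{-b}.$$

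**The potential stays negative.** Suppose $-4\xi\le V\le-\xi$, in either phase. By (8), $\ell/u^*\ge\frac12\sqrt{|V|}$. By (5) and $\epsilon=16\sqrt\xi$, the bracket in (11) is at most
$$|V|+\xi-4\sqrt{\xi|V|}\le0.$$
So $e^{\Lambda V}$ does not increase in expectation. If instead $V<-4\xi$, then $e^{\Lambda V'}\le O(1)e^{-4\Lambda\xi}$.

Start the process when $V$ first falls to $-4\xi$ or below, and stop it when $V$ first exceeds $-\xi$. After at most $T$ periods, $\mathbb Ee^{\Lambda V}\le O(T)e^{-4\Lambda\xi}$. The probability of stopping is therefore at most $O(T)e^{-3\Lambda\xi}$. Since $\Lambda\xi\ge KL/512$ and $b\ge KL^2$, the two failure probabilities sum to at most $T^{-2}$ for large $K$. ∎

### 4.3 Searching for the Target

The market maker keeps a number $U$, initially 1, and works in epochs $j=1,2,\dots$ of length $2^{j+1}F$. In epoch $j$ it calls $\mathrm{Track}(U-2^{-j})$. Whenever a call gives up, it lowers $U$ by $2^{-j}$ and calls the routine again. The running call is interrupted at the end of the epoch.

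A call with target 0 never gives up, so $U$ remains a positive multiple of $2^{-j}$. The whole rule is deterministic and observes only the payments.

**Theorem 1.** *This market maker never risks more than $b\log n$. For every $\mu$, with probability at least $1-1/T$,*
$$\Pi_t\ge t(\mathrm{OPT}-4\epsilon)-O(bL^2)\qquad\text{for all }t\le T.$$
*In particular,*
$$T\cdot\mathrm{OPT}-\Pi_T\le O\big((n+\log^2T)^{1/3}(T\log T)^{2/3}\big).$$
*The same holds for the posted-odds version.*

*Proof.* Margins are nonnegative, so (1) gives the loss bound. It also gives the rest if $\Gamma=\mathrm{OPT}-4\epsilon\le0$, so assume $\Gamma>0$.

There are at most $T$ calls. By Lemma 5, with probability at least $1-1/T$ no call with target at most $\Gamma$ gives up. On this event $U\ge\Gamma$ throughout.

Stop at time $t$. Let $k_j$ be the number of periods played in epoch $j$, and let $e_j\ge0$ be the value of $U-\Gamma$ at its end, with $e_0=1-\Gamma$. The epoch contains at most $1+2^je_{j-1}$ calls, each with target at least $\Gamma+e_j-2^{-j}$. By Lemma 4 and $k_j2^{-j}\le2F$, its margin is at least
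$$k_j\Gamma+k_je_j-2^jFe_{j-1}-3F.$$
For a complete epoch $k_je_j=2^{j+1}Fe_j$, which cancels the corresponding negative term of the next epoch. There are $O(L)$ epochs, so the total margin is at least $t\Gamma-O(FL)$. Now apply (1) and $bL^2=\epsilon T$. ∎

The loss bound in Theorem 1 grows with the horizon. This can be avoided if the market maker may accept an announced fraction of each stake. Doing so rescales the trader's objective and leaves her demand unchanged.

**Corollary 1.** *With fractional acceptance, a market maker that posts odds can attain regret $\tilde O(n^{1/3}T^{2/3})$ with probability $1-O(L/T)$, while never risking more than 1.*

*Proof.* In stage $k=0,1,\dots$, run a fresh copy of the posted-odds version and accept the fraction $\min\{1,2^k/(b\log n)\}$. If this fraction is below 1, end the stage when the copy's unscaled worst-case profit reaches $b\log n$.

Stage $k$ risks at most $2^k$, and the earlier stages have secured at least $2^k-1$. There are $O(L)$ stages. By Theorem 1, each stage with fraction below 1 has a length $t$ satisfying $t(\mathrm{OPT}-4\epsilon)\le O(bL^2)$. Applying Theorem 1 to the last stage as well, the total regret is at most $4\epsilon T+O(bL^3)$. ∎

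## 5 Limits

### 5.1 The rate is optimal

Low liquidity makes prices fluctuate, and high liquidity makes them slow to leave their starting point. These two costs already account for the rate in Theorem 1.

**Theorem 2.** *For each $n\ge2$ there is a $\mu$ with the following property. For every $T\ge n$, every liquidity $b>0$ and every rule for choosing overrounds, even one that knows $\mu$, the overround LMSR satisfies*
$$T\cdot\mathrm{OPT}-\mathbb E\Pi_T=\Omega(n^{1/3}T^{2/3}).$$

*Proof.* Let $\bar p\in\Delta^n$ be proportional to 1 on $\lceil n/2\rceil$ outcomes and to 2 on the others. Both groups have mass at least $1/3$, and $1/(2n)\le\bar p_i\le2/n$. Put $v=\frac43\bar p$, so $v_i\le8/9$.

A trader has kind $i$ with probability $\bar p_i$. Her budget is 1 and $\theta_i=v_i$. Her other coordinates are proportional to those of $\bar p$, so $\theta_j\le\bar p_j$ for $j\ne i$. At odds $v$ she may buy the bundle $s^*$ of $1/v_i$ claims on $i$. This gives $\mathrm{OPT}\ge1/4$.

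Define the deficit of a period as $d=\frac14-m+\langle\bar p,s\rangle$. The expected regret is at least $\mathcal R=\sum_t\mathbb Ed_t$.

**One period.** Consider a trader of kind $i$. Let $W=\langle\theta,s\rangle-m\ge0$ be her surplus, and let $J=\sum_{j\ne i}\bar p_js_j$. From $m+W\le\frac43\bar p_is_i+J$ we get
$$4d\ge(1-m)+3W+J.$$
Also $\bar p_is_i-\frac34=d-(1-m)-J$. For the norm $\|z\|=\sum_j\bar p_j|z_j|$, it follows that $\|s-s^*\|\le7d$.

We claim that
$$\min\{1,n/b\}+\min\{1,|\log(ap_i/v_i)|\}=O(d). \tag{12}$$
We may assume $d\le1/100$. Then $s_i\ge0.36n$, and $s_j\le0.08n$ for $j\ne i$. So the trade raises the fair log-odds of $i$ by some $h\ge n/(4b)$.

The Kuhn–Tucker conditions give $m+W=\rho a\langle p',s\rangle\ge\rho m$. Thus $\rho\le2$ and $v_i/2\le ap_i'\le v_i$. They also give
$$W\ \ge\ a\langle p',s\rangle-m\ =\ ab\,\mathrm{KL}(p'\|p)\ \ge\ ab\,p_i'(1-p_i')(h-1+e^{-h}).$$
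For the last step, merge the outcomes other than $i$. The divergence becomes $p_i'h+\log(1-p_i'+p_i'e^{-h})$. It vanishes to first order at $h=0$, and its second derivative in $h$ is at least $p_i'(1-p_i')e^{-h}$. Since $p_i'\le8/9$, we obtain $W=\Omega(\min\{1,n/b\})$.

For the second term of (12), note that $ap_i\le ap_i'\le v_i$. By (4), spending everything on $i$ would buy at least $1/(ap_i+1/b)$ claims. Hence $W\ge1-ap_i/v_i-1/(bv_i)$. Together with $\min\{1,|\log x|\}\le2(1-x)$ for $0<x\le1$, this proves (12).

**Many periods.** If $b\le n$, then (12) gives $\mathcal R=\Omega(T)$. Assume $b>n$, and set
$$z^t=q^t/b-\log\bar p,\qquad\phi(z)=\inf_{c\in\mathbb R}\sum_j\bar p_j\min\{1,|z_j-c|\},$$
where $q^t$ is the position at the start of period $t$. The function $\phi$ is even, subadditive and at most $\|z\|$. Averaging (12) over kinds gives $\sum_t\mathbb E\phi(z^t)=O(\mathcal R)$.

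Let $G_k$ be a sum of $k$ independent copies of $s^*/b$. Its coordinates have equal means, so $\mathbb E\phi(G_k)=O(\sqrt{nk}/b)$. Since $\phi(z^1)\ge\frac13\log2$,
$$\mathbb E\phi(z^t)\ge\tfrac13\log2-O\big(\sqrt{(t-1)/b}\big)-7\mathcal R/b.$$
Either $\mathcal R\ge b/100$, or the right side is $\Omega(1)$ for the first $\Omega(\min\{b,T\})$ periods. In both cases $\mathcal R=\Omega(\min\{b,T\})$. This finishes the proof unless $k=\lceil b\rceil\le T/2$.

For this $k$, the difference of two coordinates of $G_k$ has mean zero, variance $\Theta(n/b)$ and fourth moment $O((n/b)^2)$. Pair up the outcomes and apply the Paley–Zygmund inequality to each pair. This gives $\mathbb E\phi(G_k)=\Omega(\sqrt{n/b})$. On the other hand,
$$\mathbb E\phi(G_k)\le\mathbb E\phi(z^t)+\mathbb E\phi(z^{t+k})+\frac7b\sum_{\tau=t}^{t+k-1}\mathbb Ed_\tau.$$
Summing over $t\le T-k$ gives $\mathcal R=\Omega(T\sqrt{n/b})$. Hence $\mathcal R=\Omega(b+T\sqrt{n/b})=\Omega(n^{1/3}T^{2/3})$. ∎

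### 5.2 Rivals who change their odds

A rival who changes odds can combine several unbalanced books into a balanced position. Let $\mathrm{DYN}=\limsup_T\frac1T\sup\mathbb E\Pi_T$, where the supremum is over market makers that know $\mu$ and choose a book in each period.

**Theorem 3.** *Consider distributions $\mu$ under which beliefs are not almost surely equal. Then $\mathrm{OPT}>0$, and:*

*(a) $\sup_\mu\mathrm{DYN}/\mathrm{OPT}=\Theta(n^2\log n)$.*

*(b) Every market maker, even one that sees each trader's belief and budget before making an offer, has $\mathbb E\Pi_T\le T\cdot\mathrm{OPT}\,(1+\log(n/\mathrm{OPT}))$.*

*Proof.* **The path of balanced books.** For $y\le y'$ we have
$$\pi(y')\le\pi(y)\le(y'/y)\,\pi(y').$$
Indeed, if either inequality failed, D2 applied to the set of failing coordinates would contradict the balance equations. So $\pi(y)$ is nonincreasing and locally Lipschitz.

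Every outcome is bought, so $\pi_i(y)\le1$. Traders with $\rho(\pi(y))>1$ spend their budgets, so
$$\mathbb E[B\,\mathbf 1\{\rho(\pi(y))>1\}]\le y|\pi(y)|\le\min\{1,ny\}. \tag{13}$$
Letting $y\to0$ shows that $\theta\le\pi(0+)$ almost surely. As beliefs are not all equal, $|\pi(0+)|>1$. Thus $\mathrm{OPT}>0$, and there is $y_0\le1$ with $p:=\pi(y_0)\in\Delta^n$. We bound worst-case profit by expected profit under $p$.

For $y\le y_0$ put $z_i(y)=\log(\pi_i(y)/p_i)\ge0$. If $x$ is a demand at $\pi(y)$ and $y'<y$, the logarithmic form of the trader's problem gives
$$0\le B\log\rho(\pi(y))-B\log\rho(\pi(y'))\le\sum_ix_i\,(z_i(y')-z_i(y)). \tag{14}$$

**Part (b).** Let $\Phi(y)=\mathbb E[B\log\rho(\pi(y))]$. By (13), $\Phi(0+)=0$. By (14), $\Phi$ is locally Lipschitz and $\Phi'(y)\le-y\frac{d}{dy}|\pi(y)|$ almost everywhere. Integration by parts and (2) give
$$\Phi(y_0)\le\int_0^{y_0}(|\pi(y)|-1)\,dy\le\int_0^1\min\{n,\mathrm{OPT}/y\}\,dy=\mathrm{OPT}\Big(1+\log\frac n{\mathrm{OPT}}\Big).$$
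A voluntary trade has $m\le\langle\theta,s\rangle\le\rho(p)\langle p,s\rangle$. Its expected profit under $p$ is thus at most $B(1-1/\rho(p))\le B\log\rho(p)$. This proves (b).

**Upper bound in (a).** Fix $h\in(0,1]$. Let $A$ be the event $\log\rho(p)\ge h$, let $M=\mathbb E[B\mathbf 1_A]$, and define
$$\Psi(y)=\mathbb E\big[B\mathbf 1_A\max\{0,\ \log\rho(\pi(y))-\log\rho(p)+h\}\big].$$
Then $\Psi(y_0)=Mh$, and $\Psi(0+)=0$ by (13).

A trader who contributes to $\Psi(y)$ buys only outcomes with $z_i(y)<h$. By (2), $y(\pi_i(y)-p_i)\le\mathrm{OPT}$. The mean stake on such an outcome is therefore
$$y\pi_i(y)\le\frac{\mathrm{OPT}}{1-e^{-z_i(y)}}\le\frac{2\,\mathrm{OPT}}{z_i(y)}.$$
The part of it that comes from $A$ is also at most $M$. By (14), $\Psi$ is locally Lipschitz and, almost everywhere,
$$\Psi'\le\sum_i\mathbf 1\{z_i<h\}\min\{M,2\,\mathrm{OPT}/z_i\}\,(-z_i').$$
Integrating gives $Mh\le n\int_0^h\min\{M,2\,\mathrm{OPT}/z\}\,dz$. So $Q=Mh/(2\,\mathrm{OPT})$ is either below 1 or satisfies $Q\le n(1+\log Q)$. Hence $Mh=O(n\log n)\,\mathrm{OPT}$.

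Under $p$, an arbitrary book earns $\sum_iX_i(1-p_i/\pi_i)$. For a positive term, take $h=\min\{1,\log(\pi_i/p_i)\}$. Every buyer of $i$ lies in $A$, so the term is at most $Mh$. Summing over $i$ gives $\mathrm{DYN}=O(n^2\log n)\,\mathrm{OPT}$.

**Lower bound in (a).** Since $\mathrm{DYN}\ge\mathrm{OPT}$, we may assume that $k=\lfloor(n-1)/2\rfloor$ is large. Put $\tau=k^{-6}$. We use outcomes $0,1,\dots,k$ and $1',\dots,k'$, and nobody believes in any remaining outcome. Redefine $p$ by $p_j=\tau^j$ for $1\le j\le k$ and $p_{i'}=\tau^{k+1}$, with $p_0$ taking the remaining mass.

All budgets are 1. For $1\le i\le k$ let $h_i=\tau^{ki}$. A trader belongs to class $i$ with probability $\sigma/h_i$, where $\sigma>0$ is sufficiently small in terms of $k$. All other traders, who are the majority, have belief $p$.

A trader of class $i$ draws independent $\zeta_1,\dots,\zeta_k\in[1,k]$ with $\Pr(\zeta_j\ge v)=1/v$ for $1\le v\le k$. Her belief is
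$$\theta_j=p_je^{h_i(\zeta_1+\dots+\zeta_j)}\quad(1\le j\le k),\qquad\theta_{i'}=p_{i'}\theta_k/p_k,\qquad\theta_{l'}=p_{l'}\quad(l\ne i),$$
with $\theta_0$ taking the remaining mass. Note that $\theta\le2p$ and $0<\theta_0\le p_0$.

*Changing odds earn $\Omega(\sigma k^2\log k)$.* Price each $i'$ at $p_{i'}\exp(\frac12h_ik\log k)$ and everything else at 2. The sum $\sum_j\zeta_j$ has mean $k(1+\log k)$ and variance at most $2k^2$. So at least half of each class buys, and this book earns $\Omega(\sigma k^2\log k)$ under $p$. Its largest mean payout $Y$ tends to zero with $\sigma$.

Use this book with probability $1/2$ in each period. To balance it, use the books that price a single outcome $j$ at $p_j$ and the rest at 2, with indifferent traders buying. Such a book earns zero under $p$ and has mean payout at least $1/(2p_j)$ on $j$. Using it with a suitable probability, at most $Yp_j$, brings the overall mean payout on $j$ to $Y/2$. Do not trade in the remaining periods. Mean profit is now the same in all these outcomes, and the law of large numbers gives $\mathrm{DYN}=\Omega(\sigma k^2\log k)$.

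*Fixed odds earn $O(\sigma)$.* By (2) it suffices to consider a balanced book $\pi=\pi(y)$. Now put $z_j=\max\{0,\log(\pi_j/p_j)\}$. The value of the book is at most $\sum_jX_jz_j$, summed over all outcomes, and $z_0=0$.

If $z_j>0$, only classes with $z_j\le k^2h_i$ buy $j$. Therefore
$$yp_j\le X_j\le2yp_j,\qquad X_jz_j\le k^3\sigma. \tag{15}$$

If $z_{i'}>0$, the buyers of $i'$ belong to class $i$ and weakly prefer it to outcome $k$. So $z_{i'}\le z_k$, and (15) gives $X_{i'}z_{i'}\le2\tau k^3\sigma$. Likewise $X_jz_{j-1}\le2\tau k^3\sigma$ whenever $1\le j\le k$ and $z_j>0$. These terms total $O(\sigma)$.

It remains to bound $\sum_jX_jg_j$ over those $1\le j\le k$ with $g_j=z_j-z_{j-1}>0$. Let $X_{ij}$ be the part of $X_j$ that comes from class $i$. A buyer of $j$ from this class has $h_i\zeta_j\ge g_j$, by comparison with outcome $j-1$, or with not trading if $j=1$. This gives
$$X_{ij}g_j\le\sigma,\qquad X_{ij}g_j\le kh_iX_j,\qquad X_{ij}g_j\le\frac{\sigma}{h_i}\cdot\frac{k^3\sigma}{X_j}.$$
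The first bound uses the tail of $\zeta_j$, the second uses $\zeta_j\le k$, and the third uses (15). With $t_{ij}=y\tau^{ki+j}/\sigma$, we obtain
$$X_{ij}g_j\le\sigma\min\{1,\ 2kt_{ij},\ k^3/t_{ij}\}.$$
The exponents $ki+j$ are distinct and $1/\tau>2k^4$. So at most one $t_{ij}$ lies in $[1/(2k),k^3]$, and the other terms are bounded by two geometric series. The sum is $O(\sigma)$, as required. ∎

## 6 Conclusion and future work

For independent risk-neutral traders, the overround is the only price parameter that a market maker needs to learn in order to match the best fixed odds. In the worst case, learning it costs only logarithmic factors more than running the LMSR with the distribution known. Theorems 1 and 3 together also bound the distance from optimality that Della Penna and Reid raise in their conclusion, for this model of traders.

Theorem 2 concerns the LMSR with fixed liquidity and uniform initial prices. We do not know whether other market makers that post odds can improve the dependence on $n$. The lower bound in Theorem 3 concerns fixed odds, and leaves open how much of the gap a cost function can recover through price impact. Risk-averse traders need not satisfy Lemma 1, so extending the results to them would require a different argument.
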